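# Sampling Symmetric Polytopes of Small Treewidth in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason to compute the John ellipsoid of a polytope is to round the polytope before sampling from it. Let $P=\{x\in\mathbb R^d:-\mathbf 1_n\le Ax\le \mathbf 1_n\}$, where the dual graph of $A$ has treewidth $\tau$. Cao, Li, Song, Yang and Zhou approximate the John ellipsoid of $P$ in $\widetilde O(n\tau^2)$ time, but sampling has remained polynomially slower. We show that the entire task takes nearly linear time. Given only $A$, our algorithm outputs a point within total variation distance $\epsilon$ of uniform on $P$ in expected time $n\cdot\mathrm{poly}(\tau,\log(n/\epsilon))$. It needs no warm start, no prior rounding and no bound on any condition number. Along the way it computes a sparse ellipsoid that contains the inertia ellipsoid of $P$ and lies in $\mathrm{poly}(\tau,\log(n/\epsilon))\cdot P$. This ellipsoid is learned from only $\mathrm{poly}(\tau,\log(n/\epsilon))$ samples, by measuring the forces that a billiard ball exerts on the walls.

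## 1 Introduction

Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $P=\{x:\|Ax\|_\infty\le1\}$. Cohen, Cousins, Lee and Yang [CCLY19] approximate the John ellipsoid of $P$ with logarithmically many leverage score computations. Cao, Li, Song, Yang and Zhou [CLS+25] implement each computation in $O(n\tau^2)$ time when the dual graph of $A$ has treewidth $\tau$. The first two applications they list are sampling and linear programming.

Linear programs of small treewidth can be solved in nearly linear time [DLY21]. For sampling, a fast John ellipsoid is not enough. The mixing time of a Euclidean random walk is governed by the largest standard deviation of $P$ divided by its inradius, and John's theorem bounds this ratio only by $\sqrt d$. Isotropic position makes the ratio constant, but an empirical covariance matrix needs at least $d$ samples. Merely writing those down takes quadratic time.

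We remove this obstacle. Running times count operations on real numbers, including elementary functions and draws of uniform random variables.

### 1.1 Sampling in Nearly Linear Time

**Theorem 1.1 (Main result I, sampling).** *Let $A\in\mathbb R^{n\times d}$ have rank $d$ and a dual graph of treewidth $\tau$. Given $A$, an integer $m\ge1$ and $\epsilon\in(0,1/2)$, a randomized algorithm outputs $m$ points whose joint law is within total variation distance $\epsilon$ of $m$ independent uniform points of $P$. Its expected running time is*
$$m\cdot n\cdot\mathrm{poly}(\tau,\log(mn/\epsilon)).$$

The main case is $m=1$: the bound covers all the work needed for the first sample. It is optimal up to logarithmic factors for polylogarithmic $\tau$, and it is $n^{1+o(1)}$ for $\tau=n^{o(1)}$. The degree of the polynomial is a large absolute constant, which we have not optimized.

| Reference | Task | Steps or queries | Time |
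|---|---|---|---|
| [KN12] | sample, given a warm start | $nd$ | $n^3$ |
| [GKV24] | sample, given a warm start | $n^{1/3}d^{4/3}$ | $n^{8/3}$ |
| [LPST26] | round, then sample | $d^3$ | $n^4$ |
| Theorem 1.1 | round, then sample | – | $n$ |

*Table 1. The last column takes $n=\Theta(d)$ and $\tau=O(1)$, charges one pass over $A$ per step or query, and omits logarithms. The earlier algorithms do not require small treewidth or symmetry.*

### 1.2 Rounding for Small Treewidth

Let $\Sigma$ be the covariance of the uniform measure on $P$.

**Theorem 1.2 (Main result II, rounding).** *In expected time $n\cdot\mathrm{poly}(\tau,\log(n/\epsilon))$ one can compute a positive definite matrix $G$ with $\widetilde O(d\tau)$ nonzero entries such that, with probability at least $1-\epsilon$,*
$$\{x:x^\top\Sigma^{-1}x\le1\}\subseteq\{x:x^\top Gx\le1\}\subseteq \mathrm{poly}(\tau,\log(n/\epsilon))\cdot P .$$

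Even the existence of such a sparse matrix needs proof. The inverse covariance of a Gaussian Markov field is sparse, but that of a uniform measure generally is not.

**Corollary 1.3 (Volume).** *The volume of $P$ can be estimated within a factor $1\pm\epsilon$, with probability at least $2/3$, in expected time $\epsilon^{-2}nd\cdot\mathrm{poly}(\tau,\log(n/\epsilon))$.*

**Roadmap.** Section 2 gives preliminaries, and Section 3 defines the rounding that we maintain. Section 4 presents the algorithms. Sections 5 and 6 derive the main results from two lemmas, and Section 7 concludes. The appendix discusses related work and proves the two lemmas.

## 2 Preliminaries

### 2.1 Notations

We write $M[u]=u^\top Mu$, and $\partial_u$ is the derivative in direction $u$. For a set $S$ of coordinates, $\Sigma_S$ is the principal submatrix and $\Sigma_S^{-1}$ is its inverse. A form or function defined on some of the coordinates ignores the other coordinates of $u$. The letter $C$ denotes absolute constants.

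### 2.2 Treewidth

The *dual graph* of $A$ has the columns as vertices. Two columns are adjacent if some row is nonzero in both.

A tree decomposition of width $O(\tau\log^3n)$ can be found in time nearly linear in the size of this graph [BGS21]. Splitting it recursively at central bags gives an *elimination tree* [BGHK95]. This is a rooted tree on the columns, with $H=\widetilde O(\tau)$ levels, such that the support of each row lies on a *root path*, meaning a path that starts at the root.

Fix such a tree. For a vertex $j$, let $\pi(j)$ be the root path ending at $j$, and let $T(j)$ be the subtree rooted at $j$. Write $x_{\pi(j)}=(y_j,x_j)$, so that $y_j$ lists the coordinates of the strict ancestors.

Assign each nonzero row to the lowest vertex of its support. Let $n_j$ count the rows assigned to $T(j)$. These are exactly the rows that involve $T(j)$. Hence $n_j\ge|T(j)|$ and $\sum_jn_j\le Hn$.

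Throughout, with $C_0$ a large constant,
$$\Lambda:=H+\lceil\log(mn/\epsilon)\rceil+C_0 .$$

### 2.3 Cholesky Factorization

A symmetric matrix is *tree-sparse* if its off-diagonal nonzeros occur only at ancestor–descendant pairs. An invertible matrix $L$ is a *tree map* if row $j$ is supported on $\pi(j)$ for every $j$.

Eliminating leaves first factors a positive definite tree-sparse matrix as $G=L^\top L$, with $L$ a tree map, in $O(dH^2)$ time. Tree maps form a group. The polytope $LP$ has the same elimination tree as $P$, and its rows can be computed in $O(nH^2)$ time.

### 2.4 Log-Concave Measures

Marginals of log-concave functions are log-concave (Prékopa). A centered log-concave random variable $Y$ of variance one has density at most one, and $\Pr[|Y|>t]\le e^{1-t}$ [LV07].

The Poincaré constant $C_P$ of a measure is the least number such that $\mathrm{Var} f\le C_P\,\mathbb E|\nabla f|^2$ for all $f$.

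**Lemma 2.1 ([Kla23]).** *A log-concave measure on $\mathbb R^d$ with covariance $\Sigma$ has $C_P\le C\log(2d)\|\Sigma\|$.*

### 2.5 Billiards

Each row $a_i$ gives two *walls* $a\cdot x\le1$, with $a=\pm a_i$. Choose a set $T$ of free coordinates and freeze the others. A *flight* draws a velocity $v\sim\mathcal N(0,I_T)$ and an exponential duration of mean one, and moves along straight lines for that duration. On hitting wall $a$, it updates
$$v\leftarrow v-\iota\, a_T,\qquad \iota=2(a\cdot v)/|a_T|^2 .$$
We call $\iota$ the *impulse*.

We use three standard facts [CFS82, Chapter 6].

- Almost every trajectory has finitely many collisions in bounded time, each transversal and inside a single facet.
- The motion preserves the product of the uniform and Gaussian measures.
- In stationarity, collisions occur with intensity $(a\cdot v)_+\,\rho(dx)\,\mathcal N(dv)\,dt$. On wall $a$, the measure $\rho$ is surface measure divided by $|a|\,\mathrm{vol}(P)$.

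## 3 Problem Formulation

**Definition 3.1.** The polytope $P$ is *$\kappa$-rounded* if $\Sigma\preceq I$ and $\Sigma_\pi\succeq\kappa^{-2}I$ for every root path $\pi$. A tree map $L$ is a *$\kappa$-rounding* of $P$ if $LP$ is $\kappa$-rounded.

The first condition makes flights mix quickly. The second makes them cheap to simulate.

**Lemma 3.2.**

1. *If $P$ is $\kappa$-rounded, then every row has norm at most $\kappa$.*
2. *Suppose $G$ is tree-sparse and $\kappa^{-2}\Sigma_\pi^{-1}[u]\le G[u]\le\Sigma^{-1}[u]$ for all $u$ and all root paths $\pi$. Then the Cholesky factor of $G$ is a $\kappa$-rounding.*
3. *Suppose $P\subseteq P'$ are symmetric and $\mathrm{vol}(P')\le2\,\mathrm{vol}(P)$. If $L$ is a $\kappa$-rounding of $P$, then $L/11$ is a $16\kappa$-rounding of $P'$.*

*Proof.* Part 1 holds because $\kappa^{-2}|a_i|^2\le\Sigma[a_i]\le1$. For Part 2, change variables so that $G=I$, noting that $(Lx)_\pi$ is an invertible linear function of $x_\pi$.

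For Part 3, let a linear function have standard deviations $\sigma$ on $P$ and $\sigma'$ on $P'$. Clearly $\sigma^2\le2\sigma'^2$. On $P'$ the function lies in $[-2\sigma,2\sigma]$ with probability at least $3/8$, and its density is at most $1/\sigma'$. Hence $\sigma'\le11\sigma$. ∎

## 4 Technical Overview

### 4.1 Overview of Previous Work

Samplers usually move through a sequence of growing bodies, using samples from each body to round the next. Reflected dynamics with velocity refreshment mix quickly in a rounded body [EL24, LPST26]. A constraint need not be examined while the walk is far from it [MV19]. These ideas make one sample cheap once a rounding and a warm start are available.

The difficulty is to compute the rounding. One might regress each coordinate on its ancestors using a few samples. However, if every leaf errs by $\eta$ in its coefficient on the root, then the root direction acquires an error of squared length about $d\eta^2$. This again calls for $d$ samples.

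### 4.2 Rounding from Forces

**Measuring forces.** We freeze the ancestors of $j$, let the subtree $T(j)$ move, and record the force on the coordinates $\pi(j)$. If the subtree barely depends on some direction, then both the force and its statistical noise are small in that direction. Position statistics lack this property.

In the algorithms, $\Lambda_1,M,M',K_1$ are fixed polynomials in $\Lambda$, and $N=\kappa^2\mathrm{poly}(\Lambda)$. They are chosen in the proofs. The input polytope is $\kappa$-rounded.

> **Algorithm 1: Probe$(j,x)$**, where $x$ is uniform on $P$.
> 1. Draw $\ell\in\{0,\dots,\lceil\log_2(4\Lambda_1\kappa)\rceil\}$, then $\omega\in[0,2^\ell]$ and $\vartheta\in\{0,\pi/2\}$, all uniformly.
> 2. Starting at $x$, run $N$ flights with free coordinates $T(j)$.
> 3. Let $\phi(t)=\cos(\omega x_j(t)+\vartheta)$, and let $\bar\phi$ be its time average over the run.
> 4. Return $\hat\theta_j=\frac1N\sum(\phi(t)-\bar\phi)\,\iota\,a_{\pi(j)}$. The sum is over collisions, with time $t$, impulse $\iota$ and wall $a$.

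**Summing the forces.** The main structural fact is that the squares of these force measurements sum, over the whole tree, to at most $\mathrm{poly}(\Lambda)\,\Sigma^{-1}$. An induction that lost a constant factor at each level would be useless here. We instead use a dimension-free inequality for sums of convex potentials (Appendix C), followed by a recursion that loses only $1+1/H$ per level (Appendix D).

**Removing outliers.** A probe can have heavy tails, so we keep only those dominated by independent probes.

> **Algorithm 2: Refine$(P)$.** All probes at a given vertex use independent samples.
> 1. For each vertex $j$, repeat the following $M$ times. Draw a probe $\theta$ and $20\Lambda$ batches of $M'$ further probes. Keep $\theta$ if $\theta\theta^\top\preceq\sum_{\theta'\in B}\theta'\theta'^\top$ for every batch $B$.
> 2. Return the Cholesky factor of $G=(MM'K_1)^{-1}\sum_{\text{kept }\theta}\theta\theta^\top$.

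### 4.3 Annealing Along the Tree

Apply the Cholesky factor of $A^\top A$, so that $A^\top A=I$. All entries of $A$ are now at most one in absolute value, and $P$ lies in the ball of radius $\sqrt n$.

Let $P_j\subseteq\mathbb R^{T(j)}$ be the section of $P$ on which all other coordinates vanish. Put $r=1/(8d)$ and $J=1+\lceil\log_2(\sqrt n/r)\rceil$. Define
$$P_{j,0}=[-r,r]\times(1-r)\prod_{k\text{ child of }j}P_k,\qquad P_{j,s}=P_j\cap\{|x_j|\le2^{s-1}r\}\quad(1\le s\le J).$$
Thus $P_{j,J}=P_j$. Let $N_0=\mathrm{poly}(\Lambda)$ be the number of samples that Refine needs.

> **Algorithm 3: Anneal$(j,m)$** returns a rounding of $P_j$ and $m$ samples.
> 1. Call Anneal$(k,m+JN_0)$ for each child $k$. Combine the results into a rounding of $P_{j,0}$ and $m+JN_0$ samples from it.
> 2. For $s=1,\dots,J$:
>    - Divide the rounding by 11. In these coordinates, move each sample by $C\Lambda^2$ flights in $P_{j,s}$, with all of $T(j)$ free.
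>    - Use $N_0$ samples to improve the rounding by Refine, and discard them.

## 5 Analysis of the Rounding Algorithm

The next two lemmas are proved in Appendices E and F. Both assume that $P$ is $\kappa$-rounded with $\kappa\le2^\Lambda$.

**Lemma 5.1 (Billiard walk).** *Suppose the starting point has density at most 2 with respect to the uniform measure.*

1. *After $C\Lambda^2$ flights with all coordinates free, its law is within total variation distance $e^{-10\Lambda}$ of uniform.*
2. *Any $N$ flights with free coordinates $T(j)$ can be simulated exactly in expected time $Nn_j\kappa\,\mathrm{poly}(\Lambda)$, apart from an abort event of probability at most $Ne^{-\Lambda^2/5}$.*

**Lemma 5.2 (Probes).** *There is $K_0=\mathrm{poly}(\Lambda)$ with the following property. For every $\gamma\in(0,1/K_0]$ there are $K_1=\mathrm{poly}(\Lambda,1/\gamma)$ and $N=\kappa^2\mathrm{poly}(\Lambda,1/\gamma)$ such that:*

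1. *There are deterministic matrices $Q_j\succeq0$ with $\sum_jQ_j\preceq K_1\Sigma^{-1}$ and $\Pr[\hat\theta_j\hat\theta_j^\top\preceq Q_j]\ge1-2\gamma$ for every $j$.*
2. *For every root path $\pi$ and every $u$ with $\Sigma_\pi^{-1}[u]=1$, some $j\in\pi$ satisfies $\Pr[\,|\hat\theta_j\cdot u|\ge1/K_0\,]\ge1/K_0$.*

Neither $K_0$ nor $K_1$ depends on $\kappa$. This is why errors do not accumulate during annealing.

**Theorem 5.3 (Refinement).** *There is $\kappa_*=\mathrm{poly}(\Lambda)$ such that the following holds. Given a $\kappa$-rounded polytope with $\kappa\le2^\Lambda$ and $N_0=\mathrm{poly}(\Lambda)$ independent uniform samples, Refine returns a $\kappa_*$-rounding with probability at least $1-e^{-10\Lambda}$. Its expected running time is $n\kappa^3\mathrm{poly}(\Lambda)$.*

*Proof.* Set $M'=\lceil80H\Lambda K_0\rceil$ and $\gamma=1/(4M')$.

*Upper bound.* With probability at least $1/2$, every probe in a batch at $j$ satisfies $\theta'\theta'^\top\preceq Q_j$. Some one of the $20\Lambda$ batches has this property except with probability $2^{-20\Lambda}$. In that case a kept probe satisfies $\theta\theta^\top\preceq M'Q_j$. If this holds in all $dM$ trials, then $G\preceq\Sigma^{-1}$.

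*Lower bound.* Consider $\theta$ together with one batch. By exchangeability, the leverage score of $\theta$ among these vectors has mean at most $H/M'$. If the score is at most $1/2$, then $\theta$ passes the test for that batch. So $\theta$ is discarded with probability at most $40H\Lambda/M'\le1/(2K_0)$.

Regard a discarded probe as zero. For each $\pi$ and $u$ as in Lemma 5.2, there is then a vertex at which a trial yields $|\theta\cdot u|\ge1/K_0$ with probability at least $1/(2K_0)$.

The sets $\{\theta\in\mathbb R^{\pi(j)}:|\theta\cdot u|\ge1/K_0\}$ have VC dimension $O(H)$. By the $\varepsilon$-net theorem [HW87], $M=CK_0(H\log K_0+\Lambda)$ trials hit every such set of probability at least $1/(2K_0)$, except with probability $e^{-20\Lambda}$. If this holds at every vertex, then
$$G[u]\ge(MM'K_1K_0^2)^{-1}\,\Sigma_\pi^{-1}[u]\quad\text{for all }u,\pi .$$

Apply Lemma 3.2 with $\kappa_*^2=MM'K_1K_0^2$. The failure events, including aborts, have total probability at most $e^{-10\Lambda}$. Different vertices may share samples, since we used only a union bound across vertices. The running time follows from Lemma 5.1 and $\sum_jn_j\le Hn$. ∎

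## 6 Analysis of the Sampling Algorithm

*Proof of Theorems 1.1 and 1.2.* Run Anneal at the root.

*Consecutive bodies are close.* Since the entries of $A$ are bounded by one,
$$P_{j,0}\subseteq P_{j,1}\subseteq[-r,r]\times(1+r)\prod_kP_k .$$
The first volume ratio is therefore at most $((1+r)/(1-r))^d\le2$. The marginal of $x_j$ on $P_j$ is even and log-concave. Hence $\mathrm{vol}(P_{j,s+1})\le2\,\mathrm{vol}(P_{j,s})$ for $s\ge1$ as well.

*An ideal process.* After each mixing step, replace the samples by fresh, exactly uniform ones. Halt if a simulation aborts or Refine fails. We claim that each stage of this process ends with a $\kappa_*$-rounding and with independent uniform samples that are also independent of that rounding.

For $P_{j,0}$, use $x_j/r$ and the children's roundings divided by $1-r$. At a later stage, Lemma 3.2 gives a $16\kappa_*$-rounding, and $16\kappa_*\le2^\Lambda$ by the choice of $C_0$. Each old sample has density at most 2 in the new body. Thus Lemma 5.1 and Theorem 5.3 apply. The new rounding uses none of the retained samples, which proves the claim.

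No vertex handles more than $m+HJN_0$ samples. The ideal process therefore has expected cost at most $B=mn\,\mathrm{poly}(\Lambda)$.

*The real process.* The two processes can be coupled to agree, without halting, except with probability $md\,\mathrm{poly}(\Lambda)e^{-10\Lambda}\le\epsilon/2$. Stop the real algorithm if it reaches $2B/\epsilon$ operations. By Markov's inequality, this adds at most $\epsilon/2$ to the error. The expected cost is at most $B+(\epsilon/2)(2B/\epsilon)=2B$.

For Theorem 1.2, take $m=1$ and $G=L^\top L$, where $L$ is the final rounding in the original coordinates. The first inclusion follows from $L\Sigma L^\top\preceq I$. The second is Part 1 of Lemma 3.2. ∎

*Proof of Corollary 1.3.* The volume of $P$ is an explicit number divided by the product of the $dJ$ ratios $\mathrm{vol}(P_{j,s-1})/\mathrm{vol}(P_{j,s})\in[1/2,1]$. Estimate each ratio with $CdJ/\epsilon^2$ additional samples from $P_{j,s}$, and then discard them. In the ideal process the estimates are independent and unbiased, each with relative variance at most $\epsilon^2/(CdJ)$. Apply Chebyshev's inequality to their product. No vertex handles more than $\epsilon^{-2}d\,\mathrm{poly}(\Lambda)$ samples. ∎

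## 7 Conclusion

For symmetric polytopes of small treewidth, sampling takes nearly linear time, as do John ellipsoid computation and linear programming. The ellipsoid that makes this possible is sparse, and it can be learned from forces with far fewer samples than the dimension.

# Appendix

**Roadmap.** Appendix A discusses related work, and Appendix B collects elementary estimates. Appendix C proves an inequality for sums of convex potentials, which Appendix D applies along the tree. Appendices E and F prove Lemmas 5.1 and 5.2. Appendix G states the limitations.

## A Related Works

**John ellipsoids.** Besides [CCLY19, CLS+25], see [WY24] for dense matrices and [LYJ+26] for high accuracy. For hard walls, the form in Lemma C.3 becomes, up to normalization, that of the Lutwak–Yang–Zhang ellipsoid [LYZ00], also called the $L_2$ John ellipsoid.

**Sampling.** See [GSTY26] for recent work on polytope samplers, and [LPST26] for optimal rounding with a membership oracle. Our mixing proof uses a standard test function from hypocoercivity [DMS15, EL24]. Our simulation uses the lazy checks of [MV19]. The recent proofs of the KLS conjecture (see [BKL26]) remove the logarithm in Lemma 2.1, but we do not need them.

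**Convex geometry.** Appendix C uses the moment map [CK15, Kla14, Fat19]. As we recall it, the second-order test function in Lemma C.2 is the device behind the proof of the symmetric logarithmic Brunn–Minkowski inequality [OAI26]. We claim no novelty for that lemma. We prove it in full because we need it without symmetry. Inequality (5) is a form of the variational formula of [BBN03]. The exchangeability argument in Theorem 5.3 follows [CLM+15].

## B Basic Tools

Let $X$ have a smooth, positive, even, log-concave density with covariance $\Sigma$. For a set $S$ of $q\le H$ coordinates, write the density of $X_S$ as a multiple of $e^{-W_S}$, with $W_S(0)=0$. Put $\Psi_S(x)=x_S\cdot\nabla W_S(x_S)$.

**Lemma B.1.**

1. *We have $\Psi_S\ge W_S\ge0$ and $\mathbb E\Psi_S=q$. If $S'\subseteq S$, then $\mathbb E[\Psi_S\mid X_{S'}]=|S\setminus S'|+\Psi_{S'}$.*
2. *We have $\mathbb Ee^{W_S/2}\le2^q$ and $\mathbb E[\Psi_Se^{W_S/2}]\le2q\,2^q$.*
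3. *For all $\theta$ and $y$, $\mathbb E[(\theta\cdot X)^2\mid X_S=y]\le C(H+W_S(y))^2\,\Sigma[\theta]$.*

*Proof.* Part 1 follows from convexity and integration by parts. For Part 2, use $W_S(x)/2\ge W_S(x/2)$, and then integrate by parts.

For Part 3, let $Y=\theta\cdot X$ have variance one, and let $p$ be the density of $X_S$. The function $g(z,t)=p(z)\Pr[Y\ge t\mid X_S=z]$ is log-concave and at most $p(0)$. Therefore
$$g\big(\tfrac{z+y}2,\tfrac t2\big)\ge\sqrt{g(z,0)\,g(y,t)}\ge g(z,0)\sqrt{g(y,t)/p(0)} .$$
Integrate over $z$ and use $\Pr[Y\ge t/2]\le e^{1-t/2}$. This gives
$$\Pr[Y\ge t\mid X_S=y]\le4^{q+1}e^{2+W_S(y)-t}.$$
The same bound holds for $-Y$. Integrating the tails proves the claim. ∎

## C An Inequality for Sums of Convex Potentials

Expectations here are taken under $\mu\propto e^{-V}$. Write $\nabla^*w=\nabla V\cdot w-\mathrm{div}\,w$ for the adjoint of the gradient, and apply it to matrices row by row. For compactly supported smooth $w$, integration by parts gives the Bochner identity
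$$\mathbb E(\nabla^*w)^2=\mathbb E\,\nabla^2V[w]+\mathbb E\,\mathrm{tr}\big((\nabla w)^2\big).\tag{1}$$

**Fact C.1 (Moment map).** *Suppose $V$ is smooth on Euclidean space, $\nabla^2V\succeq\varepsilon I$ with $\varepsilon>0$, and $\mu$ is centered. There is a smooth strictly convex $\psi$ such that $Z=(\nabla^2\psi)^{-1}$ satisfies $Z\preceq\varepsilon^{-1}I$ and $\nabla^*Z=x$.*

Here $\psi$ is the Legendre transform of the moment potential of [CK15]. The identity and the bound come from [Kla14] and [Fat19, Theorem 2.3 and Corollary 2.4]. Smoothness follows from interior Monge–Ampère regularity, since the Hessian bound makes the equation locally uniformly elliptic.

**Lemma C.2.** *In the setting of Fact C.1, take $g\in C_c^\infty$. Put $B=\nabla^2g$, $M=ZBZ$, $w=\nabla^*M$ and $F=\nabla^*w$. Then*
$$\mathbb EF^2\ge\mathbb E\,\nabla^2V[w]+R,\qquad R:=\mathbb E\,\mathrm{tr}(\nabla^2V\,MZ^{-1}M).$$
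*The $L^2(\mu)$-closure of these functions $F$ contains every function orthogonal to the affine functions.*

*Proof.* Repeated indices are summed. The pointwise expressions below are invariant under linear changes of variables, so we evaluate them at a point where $Z=I$. At that point, $D_{ijk}=\partial_kZ_{ij}=-\psi_{ijk}$ and $S=\nabla^3g$ are symmetric tensors. Define
$$J_{ijk}=B_{il}D_{ljk},\qquad J'_{ijk}=B_{kl}D_{ijl}.$$

Let $\mathcal Ag=\nabla^*(Z\nabla g)=x\cdot\nabla g-\mathrm{tr}(ZB)$. Both $w_i$ and $(Z\nabla(\mathcal A-1)g)_i$ equal $B_{il}x_l-D_{ikl}B_{kl}-S_{ikk}$. Hence $F=\mathcal A(\mathcal A-1)g$. Also $\nabla w$ is symmetric at the chosen point, because $w$ is $Z$ times a gradient and $D$ is symmetric.

For a symmetric matrix field $M_1$ and a compactly supported matrix field $N_1$, commuting $\partial_j$ with $\nabla^*$ gives
$$\mathbb E\,\mathrm{tr}\big(\nabla(\nabla^*M_1)N_1\big)=\mathbb E\,\partial_j(M_1)_{ik}\,\partial_k(N_1)_{ji}+\mathbb E\,\mathrm{tr}(\nabla^2V\,N_1M_1).$$

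Put $N=ZB$. Then $\partial_jM_{ik}=(S+J+J')_{ijk}$ and $\partial_kN_{ji}=(S+J)_{ijk}$. Apply the last identity to $(M,N)$ and to $(Z,N^2)$:
$$\mathbb E\,\mathrm{tr}(\nabla w\,N)=R+\mathbb E\big[|S|^2+3\langle S,J\rangle+|J|^2+\langle J,J'\rangle\big],$$
$$\mathbb E\,\mathrm{tr}(N^2)=R+\mathbb E\big[2\langle S,J\rangle+|J|^2+\langle J,J'\rangle\big].$$

Since $\nabla w-N$ is symmetric at the chosen point, $\mathrm{tr}((\nabla w)^2)\ge2\,\mathrm{tr}(\nabla w\,N)-\mathrm{tr}(N^2)$. Thus
$$\mathbb E\,\mathrm{tr}((\nabla w)^2)\ge R+2\,\mathbb E\,\big|S+\tfrac12(J+J')\big|^2\ge R .$$
Together with (1), this proves the inequality.

The metric $Z^{-1}\succeq\varepsilon I$ is complete, and $\mathcal A$ is its weighted Laplacian. All powers of $\mathcal A$ are therefore essentially self-adjoint on $C_c^\infty$ [Che73]. So the closure of the functions $F$ is the orthogonal complement of $\ker\mathcal A(\mathcal A-1)$.

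For $f$ in this kernel, choose $g_k\in C_c^\infty$ with $g_k\to f$ and $F_k\to0$. Then $\mathbb E\,\mathrm{tr}(B_kZB_kZ)=\mathbb E[g_kF_k]\to0$. Hence $\nabla^2f=0$ as a distribution, and $f$ is affine. ∎

**Lemma C.3.** *Let $V$ be an affine function plus a finite sum $\sum_iE_i$, where $E_i=e^{a_i\cdot x-b_i}$. Suppose $e^{-V}$ is integrable, and let $\Sigma$ be the covariance of $\mu$. Put $m_i=\mathbb EE_i$ and $c_i=\mathrm{Cov}(E_i,\log E_i)$. Then*
$$\sum_i\frac{m_i^2}{m_i+c_i}(a_i\cdot u)^2\le\Sigma^{-1}[u].$$

*Proof.* Discard terms with $a_i=0$. By dominated convergence, it suffices to prove the claim after adding $\varepsilon|x|^2/2$ to $V$. Translate so that $\mu$ is centered. Fact C.1 gives $c_i=\mathbb E[E_iZ[a_i]]$.

For $F$ as in Lemma C.2,
$$X_i:=\mathbb E[E_iF]=\mathbb E[E_i\,a_i\cdot w]=\mathbb E[E_iM[a_i]].$$
Apply Cauchy–Schwarz to each of the last two expressions:
$$X_i^2/m_i\le\mathbb E[E_i(a_i\cdot w)^2],\qquad X_i^2/c_i\le\mathbb E\big[E_i\,(MZ^{-1}M)[a_i]\big].$$
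Since $\nabla^2V\succeq\sum_iE_ia_ia_i^\top$, Lemma C.2 gives $\sum_iX_i^2(1/m_i+1/c_i)\le\mathbb EF^2$.

Let $f$ be the component of $\partial_uV$ orthogonal to the affine functions. Then $\mathbb E[fF]=\sum_i(a_i\cdot u)X_i$. By Cauchy–Schwarz and the density statement in Lemma C.2,
$$\mathbb Ef^2\le\sum_i(a_i\cdot u)^2\frac{m_ic_i}{m_i+c_i}.$$
On the other hand, $\mathbb E\,\partial_uV=0$ and $\mathbb E[x\,\partial_uV]=u$. Hence
$$\mathbb Ef^2=\mathbb E\,\nabla^2V[u]-\Sigma^{-1}[u]\ge\sum_i(a_i\cdot u)^2m_i-\Sigma^{-1}[u].$$
Comparing the two bounds proves the lemma. ∎

**Lemma C.4 (Force inequality).** *Let $V=\sum_jU_j$ be a finite sum of smooth convex functions. Suppose $\mu$ is a centered probability measure with covariance $\Sigma$. Then*
$$\sum_j\min_{c\in\mathbb R}\ \mathbb E\,\frac{(\partial_uU_j-c)^2}{1+\mathbb EU_j-U_j(x)+x\cdot\nabla U_j(x)}\le\Sigma^{-1}[u].$$

*Proof.* First let $U_j=\delta\log\sum_{i=1}^Ne^{\ell_{ji}/\delta}$ with each $\ell_{ji}$ affine, and allow $\mu$ to have mean $\bar x$. Introduce new variables $t_j$ with joint potential
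$$\sum_jt_j+\sum_{j,i}e^{(\ell_{ji}(x)-t_j)/\delta}.$$
The marginal of $x$ is $\mu$. The variable $\Gamma_j=e^{(U_j-t_j)/\delta}$ has the Gamma law of shape $\delta$ and is independent of $x$.

The exponential terms equal $\Gamma_jp_{ji}$, where $p_{ji}=e^{(\ell_{ji}-U_j)/\delta}$. Using $\mathrm{Cov}(\Gamma_j,\log\Gamma_j)=1$ and $p\log p\le0$, we obtain
$$m_{ji}=\delta\,\mathbb Ep_{ji},\qquad m_{ji}+c_{ji}\le h_{ji}\,\mathbb Ep_{ji},\qquad\text{where } h_{ji}=1+\delta+\mathbb EU_j-\ell_{ji}(\bar x).$$

Extend $u$ by $t$-coordinates $c_j$ that minimize its inverse-covariance form. The minimum is $\Sigma^{-1}[u]$. Lemma C.3 and Cauchy–Schwarz now give
$$\Sigma^{-1}[u]\ge\sum_j\mathbb E\sum_i\frac{p_{ji}(\partial_u\ell_{ji}-c_j)^2}{h_{ji}}\ge\sum_j\mathbb E\,\frac{(\partial_uU_j-c_j)^2}{\sum_ip_{ji}h_{ji}}.$$
The last denominator is at most $1+\delta(1+\log N)+\mathbb EU_j-U_j(x)+(x-\bar x)\cdot\nabla U_j(x)$.

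For general $U_j$, use the tangent planes at the first $N$ points of a dense sequence. Let $N\to\infty$ with $\delta\log N\to0$. The functions and their gradients converge pointwise. The approximating potentials eventually share a lower bound $c|x|-C'$ with $c>0$. So the means, covariances and values $\mathbb EU_j$ converge by dominated convergence. Pass to a subsequence on which each $c_j$ converges in $[-\infty,\infty]$, and apply Fatou's lemma. ∎

## D Forces Along the Tree

We analyze a smooth version of the polytope. For $\delta>0$, let
$$V=\sum_{\text{walls }a}e^{(a\cdot x-1)/\delta},\qquad\mu\propto e^{-V}.$$
In this appendix $\Sigma$ is the covariance of $\mu$. For small $\delta$ we have $\Sigma\preceq2I$ and $\Sigma_\pi\succeq(2\kappa^2)^{-1}I$. No bound below depends on $\delta$. The rapid decay of $e^{-V}$ justifies differentiating under integrals.

Let $V_j$ collect the walls assigned to $j$, and put $V_{T(j)}=\sum_{k\in T(j)}V_k$. Define the convex functions
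$$F_j(y_j)=-\log\int e^{-V_{T(j)}}\,dx_{T(j)},\qquad U_j(y_j,x_j)=V_j+\sum_{k\text{ child of }j}F_k .$$
Given $y_j$, the vector $X_{T(j)}$ is independent of all other coordinates. We call its conditional law the *fiber*. The conditional density of $X_j$ is $f_j=e^{F_j-U_j}$. Set
$$s_j(u)=-\partial_u\log f_j=\partial_uU_j-\mathbb E[\partial_uU_j\mid y_j],\qquad\eta_j(u)=\mathbb E[\,|s_j(u)|\mid y_j].$$
Telescoping gives
$$\partial_uV_{T(j)}-\partial_uF_j=\sum_{k\in T(j)}s_k(u).\tag{2}$$

For the objects of Lemma B.1, write $W_j,\Psi_j$ when $S$ is the set of strict ancestors of $j$. Write $W_j^+,\Psi_j^+$ when $S=\pi(j)$.

### D.1 Upper Bounds

Put $h_j=1+H+\Psi_j^+$. Let $c_j(u)$ minimize $\mathbb E[(\partial_uU_j-c)^2/h_j]$ over $c$; it is linear in $u_{\pi(j)}$. Define
$$D_j[u]=\mathbb E\big[(\partial_uU_j-c_j(u))^2/h_j\mid y_j\big].$$
We claim that
$$\sum_j\mathbb ED_j\preceq H\,\Sigma^{-1}.\tag{3}$$

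The marginal of the coordinates of depth at most $\ell$ has potential $\sum_{\mathrm{depth}(j)=\ell}U_j+\sum_{\mathrm{depth}(j)<\ell}V_j$. Apply Lemma C.4 to it. The function $W_j^+-U_j$ is convex by Prékopa's theorem. So the denominator for $U_j$ is at most $1+\mathbb EW_j^+-W_j^++\Psi_j^+\le h_j$. The inverse-covariance form of a marginal is at most that of the full measure. Summing over $\ell$ proves (3).

Cauchy–Schwarz and Lemma B.1 also give
$$\eta_j(u)^2\le4(2+H+\Psi_j)\,D_j[u].\tag{4}$$

Let $u^{(j)}$ be $u$ with its coordinates outside $\pi(j)$ set to zero. Define the vector
$$e_j(u)=\mathrm{Cov}\big(X_{T(j)},\ \partial_{u^{(j)}}V_{T(j)}\mid y_j\big).$$

**Lemma D.1.** *For $\gamma\in(0,1/2)$ there are $K=\mathrm{poly}(\Lambda,1/\gamma)$ and events $\mathcal G_j$, each determined by $y_j$ and of probability at least $1-\gamma$, with the following properties. On $\mathcal G_j$, the fiber has $C_P\le K$, and $\eta_j(u)^2\le KD_j[u]$ for all $u$. The forms*
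$$R_j[u]=\mathbb E\big[\mathbf 1_{\mathcal G_j}\big(D_j[u]+\nabla^2F_j[u]+|e_j(u)|^2\big)\big]$$
*depend only on $u_{\pi(j)}$ and satisfy $\sum_jR_j\preceq K\Sigma^{-1}$.*

*Proof.* Put $\beta=\gamma/(5H)$. The value of $K$ may change between occurrences. First require $\Psi_j\le H/\beta$, which fails with probability at most $\beta$. The two pointwise claims then follow from (4) and Lemmas B.1 and 2.1. The term $D_j$ is handled by (3).

*Curvature.* Fix $y=y_j$, and let $u_y$ be the corresponding part of $u$. Let $\xi_s(t)$ be the $t$-quantile of $X_j$ given $y+su_y$, and let $p=\partial_s\xi_s|_{s=0}$. By the Gibbs variational principle,
$$F_j(y)=\min_\xi\int_0^1\big(U_j(y,\xi(t))-\log\xi'(t)\big)\,dt$$
over increasing $\xi$, with the minimum attained at $\xi_0$. Use the competitor $(\xi_s+\xi_{-s})/2$. By convexity of $-\log$, the second difference $F_j(y+su_y)+F_j(y-su_y)-2F_j(y)$ is at least the integral of the corresponding nonnegative second difference of $U_j$. Divide by $s^2$ and apply Fatou's lemma:
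$$\mathbb E\big[\nabla^2U_j[(u_y,p)]\mid y\big]\le\nabla^2F_j[u].\tag{5}$$
Differentiating the equation that defines the quantile gives $|p-u_j|\le\eta_j(u)/f_j$.

Let $\mathcal I$ be the interval between the $\beta$ and $1-\beta$ quantiles. The function $t\mapsto f_j(\xi_0(t))$ is concave, with derivative $-\partial_jU_j$. So on $\mathcal I$ we have $f_j\ge\beta\max f_j$ and $|\partial_jU_j|\le\max f_j/\beta$. Therefore $\int_{\mathcal I}(\partial_j^2U_j/f_j)\,dx_j\le2/\beta^2$.

Split $u_{\pi(j)}=(u_y,p)+(0,u_j-p)$ and use (5):
$$\mathbb E\big[\mathbf 1_{\mathcal I}\nabla^2U_j[u]\mid y\big]\le(1+1/H)\,\nabla^2F_j[u]+4H\beta^{-2}\eta_j(u)^2.\tag{6}$$

Let $\chi_j$ indicate that every strict ancestor $k$ has $\Psi_k\le H/\beta$ and has $X_k$ in its own interval $\mathcal I$. Also require $\chi_j=1$ in $\mathcal G_j$. This fails with probability at most $3H\beta$.

Put $S_j=\mathbb E[\chi_j\nabla^2F_j]$, which is zero at the root. We have $\sum_{k\text{ child}}\nabla^2F_k\preceq\nabla^2U_j$. Hence (4) and (6) give
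$$\sum_{k\text{ child of }j}S_k\preceq(1+1/H)S_j+K\,\mathbb ED_j .$$
Iterate over the levels, using $(1+1/H)^H\le e$ and (3). This gives $\sum_jS_j\preceq K\Sigma^{-1}$.

*The vectors $e_j$.* On the fiber, $\mathrm{Cov}(X_{T(j)},\nabla_{T(j)}V)=I$. Hence
$$|e_j(u)|\le|u_{T(j)}|+|\mathrm{Cov}(X_{T(j)},\partial_uV_{T(j)}\mid y_j)|.$$
The first terms satisfy $\sum_j|u_{T(j)}|^2\le H|u|^2\le2H\Sigma^{-1}[u]$.

Expand the covariance using (2). The term $s_k(u)$ is uncorrelated with every coordinate outside $T(k)$. Its contribution on $T(k)$ is $\mathbb E[(\partial_uU_k-c_k(u))\Delta_k\mid y_j]$, where
$$\Delta_k=\mathbb E[X_{T(k)}\mid x_{\pi(k)}]-\mathbb E[X_{T(k)}\mid y_k].$$
By Lemma B.1, $|\Delta_k|\le Cw_k$ with $w_k=H+W_k^++W_k$. Each coordinate belongs to at most $H$ subtrees. Cauchy–Schwarz therefore bounds the squared norm of the covariance by
$$CH\sum_{k\in T(j)}\mathbb E[D_k[u]\mid y_j]\ \mathbb E[h_kw_k^2\mid y_j].\tag{7}$$

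Lemma B.1 gives $\mathbb E[h_k(e^{W_k^+/2}+e^{W_k/2})]\le CH2^H$. For $L=C(\Lambda+\log(1/\beta))$, it follows that $\mathbb E[h_kw_k^2\mathbf 1_{w_k>L}]\le\beta/d$. As the last condition in $\mathcal G_j$, require
$$\sum_{k\in T(j)}\mathbb E[h_kw_k^2\mathbf 1_{w_k>L}\mid y_j]\le1 .$$
This fails with probability at most $\beta$.

On $\mathcal G_j$ we now have $\mathbb E[h_kw_k^2\mid y_j]\le L^2(1+2H+\Psi_j)+1\le K$ for all $k\in T(j)$. Take expectations in (7), sum over $j$, and use (3). ∎

### D.2 Lower Bound

For $\omega$ and $\vartheta$ as in Algorithm 1, define the vector $\theta_j$ by
$$\theta_j\cdot u=\mathbb E[\cos(\omega X_j+\vartheta)\,s_j(u)\mid y_j].$$

**Lemma D.2.** *There are $\Lambda_1,K=\mathrm{poly}(\Lambda)$ with the following property. For every root path $\pi$ and every $u$ with $\Sigma_\pi^{-1}[u]=1$, some $j\in\pi$ satisfies $\Pr[\,|\theta_j\cdot u|\ge1/K\,]\ge1/K$. The probability is over $y_j,\omega,\vartheta$.*

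*Proof.* Consider only the marginal on $\pi$. Replace each coordinate by its residual after linear regression on its ancestors, divided by the residual standard deviation $\sigma_j\in[1/(2\kappa),2]$. The marginal becomes isotropic, $u$ becomes a unit vector, and the scores $s_j(u)$ are unchanged. In the new coordinates put
$$\Theta(y,\lambda)=|\mathbb E[e^{i\lambda X_j}s_j(u)\mid y_j=y]|.$$
Frequency $\lambda$ corresponds to $\omega=\lambda/\sigma_j$, up to a phase. So one of the two values of $\vartheta$ gives $|\theta_j\cdot u|\ge\Theta/\sqrt2$.

*Some conditional law moves.* The variable $Y=u\cdot X$ is even and unimodal, with variance one. Hence
$$\mathrm{TV}(X,X+u)\ge\Pr[|Y|\le1/2]\ge\tfrac14\Pr[|Y|\le2]\ge3/16 .$$
Let $p_j$ be the density of $y_j$. Define
$$o_j(y)=\min\{p_j(y),p_j(y+u_y)\},\qquad g_s(x)=f_j(x+su_j\mid y+su_y).$$
Adding coordinate $j$ lowers the overlap of the two shifted laws by at most $\int o_j\,\mathrm{TV}(g_0,g_1)\,dy$. Therefore some $j\in\pi$ satisfies
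$$\int o_j(y)\,\mathrm{TV}(g_0,g_1)\,dy\ge\alpha:=3/(16H).\tag{8}$$

*A convex set of typical ancestors.* Put $\beta=\alpha/16$ and
$$\mathcal K=\{y:W_j((1+\beta/H)y)\le H/\beta\}.$$
The density $p_j$ decreases along rays. So $\Pr[\mathcal K]\ge(1+\beta/H)^{-H}(1-\beta)\ge1-2\beta$. By convexity, $W_j\le\Psi_j\le H^2/\beta^2$ on $\mathcal K$.

The symmetric convex set $\{W_j^+\le2H\}$ has probability at least $1/2$. It contains the ball of radius $1/4$, since every one-dimensional marginal has density at most one. Comparing $W_j^+$ with its tangent plane on this ball gives $|\nabla W_j^+|\le4(2H+\Psi_j^+)$.

Also $s_j(u)=\partial_uW_j^+-\mathbb E[\partial_uW_j^+\mid y_j]$. Lemma B.1 now shows that, on $\mathcal K$,
$$\Theta\le\eta_j(u)\le K,\qquad\int|\partial_jf_j|\,dx_j\le K,\qquad\mathbb E[X_j^2\mid y_j]\le K .$$

*Fourier inversion.* Suppose $y$ and $y+u_y$ lie in $\mathcal K$. The Fourier transforms satisfy $|\partial_s\hat g_s(\lambda)|=\Theta(y+su_y,\lambda)$ and $|\hat g_s(\lambda)|\le K/|\lambda|$. For any $R>0$,
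$$\mathrm{TV}(g_0,g_1)\le K/R^2+\sqrt{2R}\,\|g_1-g_0\|_2 .$$
Choose $R$ and then $\Lambda_1\ge2$ to be sufficiently large polynomials in $\Lambda$. Plancherel's theorem gives
$$\mathrm{TV}(g_0,g_1)\le\frac\alpha2+K\int_0^1\!\!\int_0^{\Lambda_1}\Theta(y+su_y,\lambda)^2\,d\lambda\,ds .$$

The remaining values of $y$ have $o_j$-mass at most $4\beta=\alpha/4$. Convexity gives $y+su_y\in\mathcal K$, and log-concavity gives $o_j(y)\le p_j(y+su_y)$. Thus (8) implies
$$\mathbb E\Big[\mathbf 1_{\mathcal K}\int_0^{\Lambda_1}\Theta(y_j,\lambda)^2\,d\lambda\Big]\ge1/K .$$

Since $\Theta\le K$ on $\mathcal K$, we get $\Pr[\Theta\ge1/K]\ge1/K$ for uniform $\lambda\in[0,\Lambda_1]$, after enlarging $K$. Finally, Algorithm 1 chooses $\ell$ with $2^\ell\sigma_j\in[\Lambda_1,2\Lambda_1]$ with probability at least $1/(C\Lambda)$, because $\kappa\le2^\Lambda$. Given that choice, $\lambda=\omega\sigma_j$ has density at least $1/(2\Lambda_1)$ on $[0,\Lambda_1]$. ∎

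## E Proofs for the Billiard Walk

### E.1 From Soft Walls to Billiards

A *soft flight* follows $\dot x=v$, $\dot v=-\nabla V$ in the free coordinates, with $V$ as in Appendix D.

As $\delta\to0$, the measure $\mu$ converges to the uniform measure, in total variation and in its second moments. For almost every initial condition, the soft trajectory converges to the billiard trajectory on bounded time intervals.

To see this, recall that the billiard has finitely many collisions, each transversal and inside one facet. Away from them the soft force is exponentially small. Near a collision only one wall, possibly repeated, exerts a nonnegligible force. The motion normal to that wall is then one-dimensional and conserves energy, so the normal velocity is reversed in the limit.

The same argument shows that $\nabla V(x_t)\,dt$, summed over the walls that involve free coordinates, converges weakly to a point mass $\iota a$ at each collision.

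### E.2 Mixing

Let $\nu\propto e^{-V}$ be the soft measure on the free coordinates. Let $\mathcal L=v\cdot\nabla_x-\nabla V\cdot\nabla_v$ be the skew-adjoint generator of the flow. For $q=\nabla\chi$ with $\chi\in C_c^\infty$,
$$\mathcal L(q\cdot v)=\big(\nabla q[v]-\mathrm{tr}\nabla q\big)-\nabla^*q.\tag{9}$$
Given $x$, the term in parentheses has mean zero and variance $2\|\nabla q\|_F^2$. The functions $\nabla^*\nabla\chi$ are dense among the mean-zero functions in $L^2(\nu)$.

**Lemma E.1.** *The transition operator $\mathcal P$ of one soft flight is self-adjoint and positive semidefinite. Its spectral gap is at least $1/(3+C_P)$.*

*Proof.* By time reversal, $\langle f,\mathcal Pg\rangle=\langle f,(1-\mathcal L^2)^{-1}g\rangle$ for functions of position. This proves the first statement.

Let $f$ have mean zero, and choose $q=\nabla\chi$ with $\nabla^*q\to f$. Put $\Phi=q\cdot v$. By (1), (9) and the Poincaré inequality,
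$$\|\mathcal L\Phi\|^2\le3\|\nabla^*q\|^2,\qquad\|\Phi\|^2\le C_P\|\nabla^*q\|^2,\qquad\langle f,\mathcal L\Phi\rangle\to-\|f\|^2 .$$
The spectral theorem and Cauchy–Schwarz give
$$\langle f,\mathcal L\Phi\rangle^2\le\langle f,(I-\mathcal P)f\rangle\,(\|\Phi\|^2+\|\mathcal L\Phi\|^2).$$
Pass to the limit. ∎

*Proof of Lemma 5.1, Part 1.* By Lemma 2.1, the gap is at least $1/(C\Lambda)$ for all small $\delta$. Symmetry, positivity and the gap inequality pass to the billiard for bounded continuous test functions, by Section E.1. They then extend to $L^2$. The starting law has $\chi^2$-divergence at most one, so $C\Lambda^2$ flights suffice. ∎

### E.3 Running Time

*Proof of Lemma 5.1, Part 2.* It suffices to bound probabilities and expectations in stationarity, at the cost of a factor 2. Only the $2n_j$ walls that involve $T(j)$ matter.

Store each coordinate with its velocity and the time of its last update. Evaluating a slack $s=1-a\cdot x$, or performing a reflection, then takes $O(H)$ time.

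Abort if any velocity coordinate exceeds $\Lambda$ in absolute value. The measure $\rho$ has total mass $d$, and $|a|\le\kappa$. So the collision formula bounds the abort probability per flight by $Cd^{3/2}\kappa e^{-\Lambda^2/4}$, which is small enough. Until an abort, slacks change at rate at most $\sigma=\kappa\sqrt H\Lambda$.

Put $\eta=1/(8d)$. Check every wall at the start of each flight. When a check finds slack $s$, schedule the next one after time $\max(s,\eta)/(2\sigma)$.

- If $s>\eta$, the wall cannot be hit before its next check.
- If $s\le\eta$, call the wall *active* until its next check. Maintain its exact hitting time, recomputing it after every collision.

With a priority queue, this simulates the flight exactly.

*Checks.* Each completed interval between checks contributes at least $1/3$ to $\int\sigma/\max(s(t),\eta)\,dt$. The variable $a\cdot X$ is even and unimodal, so the slack has density at most one on $[0,1/2]$. Each wall is therefore checked $O(\sigma\log(2d))$ times per flight in expectation.

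*Recomputations.* An active wall has slack at most $2\eta$. The measure $\rho/d$ is the law of $X/\|X\|_P$, which is independent of $\|X\|_P$. Also $\|X\|_P\ge1-\eta$ with constant probability. Hence
$$\rho\{s\le2\eta\}\le Cd\,\Pr[s(X)\le3\eta]\le C .$$
So $O(\kappa)$ collisions per flight occur, in expectation, while a given wall is active. This bounds the recomputations. It also bounds the collisions, since a wall is active when it is hit. ∎

## F Proof of Lemma 5.2

First consider the soft version of the probe:
$$\hat\theta_j\cdot u=\frac1N\int(\phi(t)-\bar\phi)\,\partial_{u^{(j)}}V_{T(j)}(x_t)\,dt .$$
Fix $\omega$, $\vartheta$ and a value of $y_j$ in $\mathcal G_j$. Write $K$ for quantities bounded by $\mathrm{poly}(\Lambda,1/\gamma)$.

Since $\phi-\bar\phi$ integrates to zero, we may replace the force by $g=\partial_{u^{(j)}}V_{T(j)}-\partial_uF_j$. On the fiber, $\mathbb Eg=0$. By (2), $\mathbb E[\phi g]=\theta_j\cdot u$.

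*One flight.* Choose gradient fields $q=\nabla\chi$ on the fiber with $\nabla^*q\to g$ in $L^2$. Differentiating $F_j$ twice gives
$$\nabla^2F_j[u]=\mathbb E\,\nabla^2V_{T(j)}[u^{(j)}]-\mathbb Eg^2 .$$
By (1) and integration by parts,
$$0\le\mathbb E\,\nabla^2V_{T(j)}[u^{(j)}-q]=\mathbb E\,\nabla^2V_{T(j)}[u^{(j)}]-2\,\mathbb E[g\nabla^*q]+\mathbb E(\nabla^*q)^2-\mathbb E\|\nabla q\|_F^2 .$$
Hence $\limsup\mathbb E\|\nabla q\|_F^2\le\nabla^2F_j[u]$. Also $\mathbb Eq=\mathbb E[X_{T(j)}\nabla^*q]\to e_j(u)$. The Poincaré inequality on the fiber gives
$$\limsup\mathbb E\big(|q|^2+\|\nabla q\|_F^2\big)\le K\mathcal E,\qquad\mathcal E:=\nabla^2F_j[u]+|e_j(u)|^2 .$$

Let $Y=\int\phi g\,dt$ over one flight. Substitute (9) for $\nabla^*q$ and integrate by parts in time. Use $|\phi|\le1$, $|\dot\phi|\le\omega|v_j|$ and stationarity. In the limit this gives
$$\mathbb EY^2\le K(1+\omega^2)\,\mathcal E .$$
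The same bound holds with $\phi$ replaced by 1.

*Many flights.* By Lemma E.1, the correlation between functionals of flights $k<l$ is at most $(1-1/K)^{l-k-1}$. We have
$$\hat\theta_j\cdot u=\frac1N\int\phi g\,dt-\bar\phi\cdot\frac1N\int g\,dt .$$
The two averages have means $\theta_j\cdot u$ and $0$. Also $|\bar\phi|\le1$ and $\omega\le8\Lambda_1\kappa$. Averaging over $y_j,\omega,\vartheta$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G_j}((\hat\theta_j-\theta_j)\cdot u)^2\big]\le\frac{K\kappa^2}N\,R_j[u].\tag{10}$$

*Part 1.* We have $|\theta_j\cdot u|\le\eta_j(u)$. For $N\ge\kappa^2$, Lemma D.1 and (10) give $\mathbb E[\mathbf 1_{\mathcal G_j}\hat\theta_j\hat\theta_j^\top]\preceq KR_j$.

Thus, on $\mathcal G_j$, the probe lies in the range of $R_j$ almost surely. Its squared norm in the pseudoinverse of $R_j$, multiplied by $\mathbf 1_{\mathcal G_j}$, has mean at most $KH$. By Markov's inequality, $Q_j=(KH/\gamma)R_j$ has the required properties.

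*Part 2.* Let $K_0$ be four times the bound in Lemma D.2. It depends on neither $\gamma$ nor $\kappa$. For $j\in\pi$, the form $R_j$ depends only on $u_\pi$, and $R_j\preceq K\Sigma^{-1}$. Minimizing over the other coordinates gives $R_j[u]\le K\Sigma_\pi^{-1}[u]=K$.

Take $N=\kappa^2\mathrm{poly}(\Lambda,1/\gamma)$ large enough. By (10), $|(\hat\theta_j-\theta_j)\cdot u|\le1/K_0$ except with probability $\gamma+1/K_0\le2/K_0$. For the vertex given by Lemma D.2, it follows that
$$\Pr[\,|\hat\theta_j\cdot u|\ge3/K_0\,]\ge2/K_0 .$$

*Hard walls.* Let $\delta\to0$. By Section E.1, the soft probes converge in distribution to the outputs of Algorithm 1, and the covariances converge. The matrices $Q_j$ are bounded, so they converge along a subsequence. For each fixed $\pi$ and $u$, the vertex in Part 2 is constant along a further subsequence. The events in both parts are closed conditions, so their probability bounds pass to the limit. ∎

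## G Limitations

Central symmetry is used in Lemma B.1 and, more importantly, to bound the volume ratios in Algorithm 3. We do not prove a nearly linear bound for nonsymmetric polytopes. The polynomial in $\tau$ has large degree, so the algorithm is not practical as stated. We do not analyze bit complexity.
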